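# Graphical Ekeland's variational principle: an exact criterion and well-posed Ekeland points without a $w$-distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reflexive directed graphs on a metric space, with nonnegative edge weights that vanish on loops. We give four conditions that are together necessary and sufficient for the localized form of Ekeland's variational principle. Our main result assumes in addition that the weight, extended by $+\infty$ off the edges, is lower semicontinuous in its second argument, or that all walks of finite length converge. Then every function that is bounded below and lower semicontinuous along walks has an Ekeland point at which the perturbed problem is well-posed in the ambient metric, even though the weight need not control this metric. The price is an arbitrarily small error in the localization, and we determine when this error can be removed. We also show that a graphical principle of Chaipunya, Chuensupantharat and Sanguansuttigul fails as stated, and we find the exact hypothesis that repairs it. Applications to quasi-equilibrium problems and potential games are included.

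*Key words and phrases.* Ekeland's variational principle, weighted graph, well-posedness, quasi-equilibrium problem, generalized Nash equilibrium problem.

## 1. Introduction

Ekeland's variational principle (EVP) [10] states that a lower semicontinuous (lsc) function $\varphi$, bounded below on a complete metric space, has a point $z$ that strictly minimizes $\varphi+\varepsilon d(z,\cdot)$. It also locates $z$ relative to a given starting point. Weston [25] and Sullivan [22] showed that completeness is necessary. Georgiev [11] proved that, with a small error in the localization, the perturbed problem can be made *well-posed*, meaning that all its minimizing sequences converge to $z$. By a theorem of Suzuki [24], the error can always be removed exactly when closed balls are compact.

Many authors have replaced $d$ in the perturbation by another function. The $w$-distances of Kada, Suzuki and Takahashi [15] and their extensions [19] carry a compatibility axiom, which turns smallness of the perturbation into closeness in the metric. The well-posed principles in [21, 23] use axioms of this kind. In the quasi-metric version of Cobzaş [9], convergence is measured by the perturbation itself. Ivanov, Kamburova and Zlateva [12] dispense with compatibility and with the triangle inequality. For perturbations that are positive off the diagonal and continuous in the base point, they characterize the weak EVP by the condition that sequences of finite length have cluster points. That result concerns neither localization nor well-posedness. Related work appears in [4, 16].

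Alfuraidan and Khamsi [1] proved an EVP on graphs, in the framework of Jachymski [13]. Converses and quasi-metric extensions were given in [3, 8]. Chaipunya, Chuensupantharat and Sanguansuttigul [7, Theorem 3.1] combined a graph with a generalized $w$-distance and applied the result to quasi-equilibrium problems.

Here we start from an arbitrary weighted reflexive graph on a metric space and obtain the following results.

- Theorem 3.5 characterizes the weighted graphs for which the conclusion of [7, Theorem 3.1] holds. Acyclicity, metric completeness and compatibility are not required.
- Theorem 3.6, the main result, shows that the same conditions give a *well-posed* Ekeland point, with a small error in the localization, for functions that are lsc along walks. It needs one separation condition, which holds for lsc weights and whenever walks of finite length converge. The weight may even vanish on every edge.
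- Theorem 3.7 characterizes when the error can be removed for all lsc functions that are bounded below.
- Example 3.10 shows that [7, Theorem 3.1] is false as stated. Corollary 3.11 gives its exact repair and adds well-posedness.
- Theorem 3.12 removes transitivity and the triangle inequality when walks of finite length converge and a shortcut condition holds.

The usual route to well-posedness is to take an Ekeland point for a smaller $\varepsilon$ (see [9]). This fails without compatibility, as Example 3.8 shows. We use instead nested open sets, as in the Banach–Mazur game. The search for open sets of small diameter comes from the theory of fragmentability [14, 17]. The additional step here is an alternating construction, which shows that if such sets are missing, then two distinct points violate the separation condition.

Parts of Theorem 3.5 are classical. For weights that are positive off the diagonal, sufficiency follows from the Brézis–Browder principle [5]. For the zero weight it is a maximal element theorem of a type known on compact metric spaces [18]. The test functions for necessity follow [12, 22, 25].

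## 2. Preliminaries

Let $(V,d)$ be a nonempty metric space and $G=(V,E)$ a reflexive directed graph. As in [7], put $K(x):=\{y\in V\mid (y,x)\in E\}$. A *walk* is a sequence $(x_n)_{n\ge0}$ with $x_{n+1}\in K(x_n)$ for all $n$. Convergence, cluster points and diameters always refer to $d$. We write $D(x,r)$ for the closed $d$-ball and $t^+:=\max\{t,0\}$.

A *weight* on $G$ is a function $p:V\times V\to[0,\infty]$ such that $p(x,x)=0$, and $p(x,y)<\infty$ exactly when $y\in K(x)$. Every $[0,\infty]$-valued function that vanishes on the diagonal is thus a weight on a unique reflexive graph. The *length* of a sequence is $\sum_n p(x_n,x_{n+1})$. A sequence of finite length is necessarily a walk.

Let $\varphi:V\to\mathbb R\cup\{+\infty\}$ and $C\subseteq V$. We call $\varphi$ *$G$-lsc on $C$* if $\varphi(z)\le\liminf_n\varphi(x_n)$ whenever a walk $(x_n)$ in $C$ converges to $z\in C$. If this is required only when $(\varphi(x_n))$ is nonincreasing, we call $\varphi$ *$G$-lsca on $C$*.

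Let $\varepsilon>0$ and $\varphi(z)<\infty$. We call $z$ an *$\varepsilon$-Ekeland point* if
$$\varphi(x)+\varepsilon p(z,x)>\varphi(z)\qquad\text{for all }x\in K(z)\setminus\{z\}.$$
We call it a *well-posed $\varepsilon$-Ekeland point* if, for every sequence $(y_n)$ in $K(z)$,
$$\limsup_n\,[\varphi(y_n)+\varepsilon p(z,y_n)]\le\varphi(z)\quad\Longrightarrow\quad y_n\to z .$$
Constant sequences show that the second property implies the first.

## 3. Ekeland's variational principle

The following conditions take the place of the $w$-distance axioms and of the assumptions on the graph.

**Definition 3.1.** For a weight $p$ we consider these properties.

- **(P1)** $p(x,z)\le p(x,y)+p(y,z)$ for all $x,y,z$. In particular, $G$ is transitive.
- **(P2)** $p(x,y)=p(y,x)=0$ implies $x=y$.
- **(P3)** Every walk of finite length has a cluster point.
- **(P4)** If a walk $(x_n)$ of finite length $\ell$ converges to $z$, then $p(x_0,z)\le\ell$.
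- **(P5)** No walk of finite length has two distinct cluster points $a,b$ for which there are sequences $u_n\to a$ and $v_n\to b$ with $p(a,v_n)\to0$ and $p(b,u_n)\to0$.

Property (P3) is the $\Sigma_g$-semicompleteness of [12]. Under (P1), passing to a subsequence does not increase length. Hence (P1) and (P4) give
$$p(x_n,z)\le\sum_{k\ge n}p(x_k,x_{k+1})\tag{3.1}$$
for every $n$ and every cluster point $z$ of a walk of finite length.

**Proposition 3.2.**

(a) *If $p(x,\cdot)$ is lsc on $V$ for every $x$, then (P1) implies (P4), and (P2) implies (P5).*

(b) *If every walk of finite length converges, then (P2), (P3) and (P5) hold.*

*Proof.* (a) Property (P1) gives $p(x_0,x_n)\le\ell$, and we pass to the limit. Sequences as in (P5) would give $p(a,b)=p(b,a)=0$.

(b) Properties (P3) and (P5) are clear. For (P2), consider the walk $x,y,x,y,\dots$ □

### 3.1. Two lemmas

Let $q$ be a weight satisfying (P1) on a metric space $(X,d)$. There is a topology on $X$ in which the sets $B(x,r):=\{y\mid q(x,y)<r\}$, $r>0$, form a base of open neighbourhoods of $x$. In Lemma 3.3 and its applications, *open* and *dense* refer to this topology. A set is dense in an open set $W$ if it meets every nonempty open subset of $W$.

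**Lemma 3.3.** *Let $q$ satisfy (P1), (P3) and (P4) on $(X,d)$. Let $\psi:X\to\mathbb R$ be bounded below, with $\psi(y)\le\psi(x)+q(x,y)$ for all $x,y$. Then at least one of the following holds.*

($\alpha$) *Every nonempty open set contains a point $z$ such that $q(z,y_n)\to0$ implies $y_n\to z$.*

($\beta$) *Some sequence of finite $q$-length has distinct cluster points $a,b$ with the following property. For each $n\ge1$ there is an open set $W_n$ containing $a$ and $b$ such that both $D(a,1/n)$ and $D(b,1/n)$ are dense in $W_n$, and the oscillation of $\psi$ on $W_n$ is at most $1/n$.*

*Proof.* **Step 1.** Suppose that open sets $W_n$, points $x_n$ and numbers $r_n>0$ satisfy
$$B(x_n,2r_n)\subseteq W_n,\qquad W_{n+1}\subseteq B(x_n,r_n),\qquad r_{n+1}\le r_n/2\qquad(n\ge0).\tag{3.2}$$
Then $q(x_n,x_{n+1})<r_n$, so the tail starting at $x_n$ has length less than $2r_n$. By (P3), $(x_n)$ has a cluster point. By (3.1), every cluster point lies in $\bigcap_nW_n$. Note that in an inductive construction of (3.2), every choice of $x_n\in W_n$ admits a suitable $r_n$.

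**Step 2.** *If $A$ is dense in a nonempty open set $W$ and $\eta>0$, then some subset of $A$ of diameter at most $\eta$ is dense in a nonempty open subset of $W$.*

Suppose not. Then, for each $x$, every nonempty open subset of $W$ contains a nonempty open set that misses $A\cap D(x,\eta/2)$. Pick $x_0\in A\cap W$. Given $x_0,\dots,x_n\in A\cap W$, shrink $W\cap B(x_n,2^{-n})$ finitely many times to a nonempty open set that misses $A\cap D(x_k,\eta/2)$ for all $k\le n$. Pick $x_{n+1}\in A$ in this set. The sequence $(x_n)$ has finite length, and its terms are more than $\eta/2$ apart. This contradicts (P3).

**Step 3.** Suppose that every nonempty open set contains nonempty open sets of arbitrarily small diameter. Starting from any nonempty open $W_0$, construct (3.2) with $\operatorname{diam}W_n\le1/n$ for $n\ge1$. By Step 1 there is $z\in\bigcap_nW_n$. If $q(z,y_m)\to0$, then $(y_m)$ is eventually in each $W_n$, so $y_m\to z$. Thus ($\alpha$) holds.

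**Step 4.** Otherwise, there are $\gamma>0$ and a nonempty open set $U$ all of whose nonempty open subsets have diameter greater than $3\gamma$. By Step 2 with $A=X$, some set $A_0$ of diameter at most $\gamma$ is dense in a nonempty open set $W_0\subseteq U$. Put
$$C_0:=\{y\in X\mid \operatorname{dist}(y,A_0)>\gamma\}.$$
The complement of $C_0$ has diameter at most $3\gamma$, so $C_0$ is also dense in $W_0$.

Suppose that $A_n$ and $C_n$ are dense in a nonempty open set $W_n$. Choose $x_n\in A_n\cap W_n$ if $n$ is even, and $x_n\in C_n\cap W_n$ if $n$ is odd. Choose $r_n$ as required in (3.2). Apply Step 2 to $A_n$ in $B(x_n,r_n)$, and then to $C_n$ in the resulting open set. This gives sets $A_{n+1}\subseteq A_n$ and $C_{n+1}\subseteq C_n$ of diameter at most $1/(n+1)$, both dense in a nonempty open set $W\subseteq B(x_n,r_n)$.

Let $\sigma:=1/(2n+2)$, choose $v\in W$ with $\psi(v)<\inf_W\psi+\sigma$, and put $W_{n+1}:=W\cap B(v,\sigma)$. For $y\in W_{n+1}$ we have
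$$\inf_W\psi\le\psi(y)\le\psi(v)+q(v,y)<\inf_W\psi+2\sigma .$$
So the oscillation of $\psi$ on $W_{n+1}$ is at most $1/(n+1)$. Both $A_{n+1}$ and $C_{n+1}$ are dense in $W_{n+1}$, and the induction continues.

The sequences $(x_{2n})$ and $(x_{2n+1})$ are $d$-Cauchy and have finite length. By (P3) they converge, say to $a$ and $b$, and $d(a,b)\ge\gamma$. By Step 1, $a$ and $b$ lie in every $W_n$. Finally, $a$ is a limit of points of $A_n$, so $A_n\subseteq D(a,1/n)$ for $n\ge1$. Likewise $C_n\subseteq D(b,1/n)$. Thus ($\beta$) holds. □

The next lemma absorbs the objective function into the weight.

**Lemma 3.4.** *Let $p$ satisfy (P1), (P3) and (P4). Let $\varepsilon>0$, and let $\varphi$ be finite at $\tilde x$ and bounded below on $K(\tilde x)$. On $X:=\{x\in K(\tilde x)\mid\varphi(x)<\infty\}$ define*
$$q_1(x,y):=[\varphi(y)+\varepsilon p(x,y)-\varphi(x)]^+,\qquad q_0(x,y):=\begin{cases}0&\text{if }q_1(x,y)=0,\\ \infty&\text{otherwise.}\end{cases}$$
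*Sequences of finite $q_0$-length or finite $q_1$-length have finite $p$-length. If $\varphi$ is $G$-lsca on $K(\tilde x)$, then $q_0$ satisfies (P1), (P3) and (P4) on $X$. If $\varphi$ is $G$-lsc on $K(\tilde x)$, then so does $q_1$.*

*Proof.* Both functions vanish on the diagonal and inherit (P1) from $p$. Let $q$ be either of them, and let $(x_n)$ in $X$ have $q$-length $\ell<\infty$. Summation gives
$$\varphi(x_N)+\varepsilon\sum_{n<N}p(x_n,x_{n+1})\le\varphi(x_0)+\ell\qquad(N\ge1).\tag{3.3}$$
Since $\varphi$ is bounded below on $X$, the $p$-length is finite.

Suppose that $x_n\to z\in V$. By (P4) for $p$, we have $p(x_0,z)\le\sum_np(x_n,x_{n+1})$, so $z\in K(x_0)\subseteq K(\tilde x)$. If $q=q_0$, the sequence $(\varphi(x_n))$ is nonincreasing. In either case, the stated semicontinuity therefore gives $\varphi(z)\le\liminf_n\varphi(x_n)$. Now (3.3) yields
$$\varphi(z)+\varepsilon p(x_0,z)\le\varphi(x_0)+\ell .$$
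Hence $z\in X$ and $q(x_0,z)\le\ell$, where we use that $\ell=0$ when $q=q_0$. This proves (P4).

In general, $(x_n)$ has a subsequence converging in $V$, by (P3) for $p$. This subsequence has finite $q$-length, so its limit is in $X$ by the preceding paragraph. This proves (P3). □

### 3.2. The variational principles

**Theorem 3.5 (Graphical EVP: exact criterion).** *For a weight $p$ on a reflexive graph $G$, the following are equivalent.*

(A) *Properties (P1)–(P4) hold.*

(B) *Whenever $\varepsilon>0$, $\varphi(\tilde x)<\infty$, and $\varphi$ is $G$-lsca and bounded below on $K(\tilde x)$, there is an $\varepsilon$-Ekeland point $z\in K(\tilde x)$ with*
$$\varphi(z)+\varepsilon p(\tilde x,z)\le\varphi(\tilde x).\tag{3.4}$$

(C) *For every bounded lsc function $\varphi:V\to\mathbb R$, every $\tilde x\in V$ and every $\delta>0$, there is a $1$-Ekeland point $z$ with $\varphi(z)+p(\tilde x,z)\le\varphi(\tilde x)+\delta$.*

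*Proof.* (A)⇒(B). By Lemma 3.4, we may apply Lemma 3.3 to $q_0$ and $\psi=\varphi$. Every ball $B(x,r)$ equals $S(x):=\{y\in X\mid q_0(x,y)=0\}$.

Suppose that ($\beta$) holds. Then $S(a)\subseteq W_n$ for all $n$. Put $y_0:=a$ and choose successively
$$y_n\in S(y_{n-1})\cap D(b,1/n).$$
This is possible because $S(y_{n-1})\subseteq S(a)$ is a nonempty open subset of $W_n$. The sequence $(y_n)$ has $q_0$-length zero and converges to $b$, so $b\in S(a)$ by (P4) for $q_0$. By symmetry, $a\in S(b)$. Adding the two corresponding inequalities gives $p(a,b)+p(b,a)=0$, contrary to (P2).

Hence ($\alpha$) holds. Take $z\in S(\tilde x)$ as in ($\alpha$). Then (3.4) holds, and constant sequences show that $S(z)=\{z\}$. Since $\varphi=\infty$ on $K(z)\setminus X$, the point $z$ is an $\varepsilon$-Ekeland point.

(B)⇒(C) is immediate.

(C)⇒(A). In each case below we choose a closed set $F$, a point $\tilde x\in F$, and a nonnegative lsc function $\varphi$ on $F$ that is largest at $\tilde x$. We extend $\varphi$ by the value $\varphi(\tilde x)+1$ outside $F$. The extension is bounded and lsc. For $\delta<1$, the point given by (C) lies in $F$.

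If $x\ne y$ and $p(x,y)=p(y,x)=0$, take $F=\{x,y\}$ and $\varphi=0$ on $F$. Neither point is a $1$-Ekeland point. This contradiction proves (P2).

For (P1), it suffices to consider distinct $x,y,v$ with $p(x,y)+p(y,v)<\infty$. Take $F=\{x,y,v\}$, $\tilde x=x$, and
$$\varphi(x)=p(x,y)+p(y,v),\qquad\varphi(y)=p(y,v),\qquad\varphi(v)=0.$$
Neither $x$ nor $y$ is a $1$-Ekeland point. So $p(x,v)\le\varphi(x)+\delta$ for all $\delta\in(0,1)$, which proves (P1).

Finally, let $(x_n)$ be a walk of finite length $\ell$ that either has no cluster point or converges to some $v$. If $v$ is a term of the walk, then $p(x_0,v)\le\ell$ by (P1). In all other cases no vertex occurs infinitely often. Passing to a subsequence that starts at $x_0$, we may then assume that the terms are distinct and the length is at most $\ell$.

Let $F$ consist of the terms, together with $v$ in the convergent case. Put
$$\tilde x=x_0,\qquad\varphi(x_n)=\sum_{k\ge n}p(x_k,x_{k+1}),\qquad\varphi(v)=0.$$
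The set $F$ is closed and $\varphi$ is continuous on it. No $x_n$ is a $1$-Ekeland point, because $\varphi(x_{n+1})+p(x_n,x_{n+1})=\varphi(x_n)$. Thus the case without a cluster point is impossible. In the convergent case we get $p(x_0,v)\le\ell+\delta$ for all $\delta\in(0,1)$. This proves (P3) and (P4). □

We now come to the main result.

**Theorem 3.6 (Graphical EVP: well-posed form).** *Let $p$ satisfy (P5). Then (A)–(C) are equivalent to the following statement.*

(D) *Whenever $\varepsilon,\delta>0$, $\varphi(\tilde x)<\infty$, and $\varphi$ is $G$-lsc and bounded below on $K(\tilde x)$, there is a well-posed $\varepsilon$-Ekeland point $z\in K(\tilde x)$ with*
$$\varphi(z)+\varepsilon p(\tilde x,z)<\inf_{x\in K(\tilde x)}[\varphi(x)+\varepsilon p(\tilde x,x)]+\delta\le\varphi(\tilde x)+\delta.\tag{3.5}$$

*Moreover, for any weight with $p(x,\cdot)$ lsc on $V$ for every $x$, statement (D) holds if and only if (P1)–(P3) hold.*

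*Proof.* Statement (D) implies (C) for every weight. Conversely, assume (P1)–(P5). By Lemma 3.4, we may apply Lemma 3.3 to $q_1$ and $\psi=\varphi$.

Suppose that ($\beta$) holds. By density, there are points
$$v_n\in W_n\cap B(a,1/n)\cap D(b,1/n).$$
Then $v_n\to b$. Since both $a$ and $v_n$ lie in $W_n$,
$$\varepsilon p(a,v_n)\le q_1(a,v_n)+\varphi(a)-\varphi(v_n)\le 2/n .$$
By symmetry, there are $u_n\to a$ with $p(b,u_n)\to0$. By Lemma 3.4, $a$ and $b$ are cluster points of a walk of finite $p$-length. This contradicts (P5), so ($\alpha$) holds.

Let $m$ be the infimum in (3.5). Choose $x'\in X$ with $\varphi(x')+\varepsilon p(\tilde x,x')<m+\delta/2$, and choose $z\in B(x',\delta/2)$ as in ($\alpha$). By (P1),
$$\varphi(z)+\varepsilon p(\tilde x,z)\le\varphi(x')+q_1(x',z)+\varepsilon p(\tilde x,x')<m+\delta .$$
Let $(y_n)$ in $K(z)$ satisfy $\limsup_n[\varphi(y_n)+\varepsilon p(z,y_n)]\le\varphi(z)$. Then $y_n\in X$ for large $n$, and $q_1(z,y_n)\to0$. Hence $y_n\to z$, which proves (D).

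The last assertion now follows from Proposition 3.2(a) and Theorem 3.5. □

If $\varphi(\tilde x)<\inf_{K(\tilde x)}\varphi+r\varepsilon$, then (3.4) gives $p(\tilde x,z)<r$, and so does (3.5) for small $\delta$. Both theorems therefore retain the distance estimate of [7, Theorem 3.1].

Next we determine when (3.4) and well-posedness can always be achieved together. This extends Suzuki's characterization [24] to weighted graphs. Cobzaş [9] asks for an asymmetric version in the different setting of quasi-metric topologies.

**Theorem 3.7.** *For a weight $p$, the following are equivalent.*

(a) *Properties (P1) and (P2) hold, and $\{y\mid p(x,y)\le r\}$ is compact for all $x\in V$ and $r\ge0$.*

(b) *Whenever $\varepsilon>0$, $\varphi(\tilde x)<\infty$, and $\varphi$ is lsc and bounded below on $V$, there is a well-posed $\varepsilon$-Ekeland point satisfying (3.4).*

*Proof.* Assume (a). A walk of finite length $\ell$ stays in the compact set $\{y\mid p(x_0,y)\le\ell\}$, so (P3) and (P4) hold. Take $z$ from Theorem 3.5(B). The function $\varphi+\varepsilon p(z,\cdot)$ is lsc, has compact sublevel sets, and has $z$ as its only minimizer. Its minimizing sequences therefore converge to $z$.

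Assume (b). Then (C) holds, and hence so do (P1) and (P2). Suppose that $C:=\{y\mid p(x,y)\le r\}$ is not compact. Choose distinct points $y_n\in C\setminus\{x\}$, $n\ge1$, whose set $L$ of cluster points is disjoint from $C$. Put
$$\varphi(x)=0,\qquad\varphi(y_n)=\tfrac1n-p(x,y_n),\qquad\varphi=-r\ \text{ on }L,$$
and $\varphi=\infty$ elsewhere. Every nonempty sublevel set lies between $L$ and $L\cup\{x,y_1,y_2,\dots\}$, and is therefore closed. So $\varphi$ is lsc and bounded below.

We have $\varphi(y)+p(x,y)>0$ for all $y\ne x$. Hence (3.4), with $\tilde x=x$ and $\varepsilon=1$, forces $z=x$. But $\varphi(y_n)+p(x,y_n)\to0$ while $y_n\not\to x$, a contradiction. □

Two examples show what Theorem 3.6 adds and why its extra hypotheses are there.

**Example 3.8.** Let $V$ consist of all finite and infinite sequences of positive integers, including the empty one. For $s\ne t$ put $d(s,t)=2^{-k}$, where $k$ is the length of their longest common initial segment. Let $K(s)$ consist of $s$ and its extensions. Put
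$$h(s):=\sum_{i\ge1}2^{-i}/s_i,\qquad p(s,t):=h(t)-h(s)\quad(t\in K(s)),$$
where the sum runs over the entries of $s$. The function $h$ is continuous, each $K(s)$ is closed, and every walk converges. Properties (P1)–(P5) hold.

For $\varphi=0$, every vertex is an $\varepsilon$-Ekeland point for every $\varepsilon$. However, no finite sequence $s$ is well-posed. Indeed, if $y_n$ is obtained by appending $n$ to $s$, then $p(s,y_n)\to0$, while $d(s,y_n)$ is a positive constant. So decreasing $\varepsilon$ does not produce well-posedness.

Now let $\varphi=h$ on finite sequences and $\varphi=2$ on infinite ones. Only constant walks have nonincreasing values, so $\varphi$ is $G$-lsca. The same points $y_n$ show that no well-posed Ekeland point has $\varphi(z)<2$. Thus $G$-lsc cannot be weakened to $G$-lsca in (D).

**Example 3.9.** Let $V=[0,\infty)\times\{0,1\}\subseteq\mathbb R^2$ and
$$K(s,i)=\{(s,i)\}\cup\{(t,j)\in V\mid t>s\},$$
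with weight $t-s$ on these edges. Properties (P1)–(P4) hold. For $\varphi=0$, the sequence $(s+1/n,1-i)$ shows that no point $(s,i)$ is well-posed. Hence (P5) cannot be omitted from Theorem 3.6.

### 3.3. Generalized $w$-distances

In [7], a function $w:V\times V\to[0,\infty)$ is a *generalized $w$-distance* if it has three properties:

- ($w1$) it satisfies the triangle inequality;
- ($w2$) each $w(x,\cdot)$ is lsc;
- ($w3$) $w(x_n,y_n)\to0$ and $w(x_n,z)\to0$ imply $y_n\to z$.

For a walk $(x_n)$ with limit $z$, condition (OSC1) requires $z\in\bigcap_nK(x_n)$, and (OSC2) requires $\bigcap_nK(x_n)\subseteq K(z)$. The metric is *$G$-complete* if Cauchy walks converge. Theorem 3.1 of [7] asserts the conclusion of (B), with $w$ as perturbation, for reflexive acyclic graphs with all these properties.

**Example 3.10.** Let $V=[0,\infty)$ with the usual metric, $K(x)=[x,\infty)$, and $w(x,y)=|e^{-x}-e^{-y}|$. All the properties just listed hold. Take $\varphi(x)=2e^{-x}$ and $\varepsilon=1$. For $x>z$,
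$$\varphi(x)+w(z,x)=e^{-x}+e^{-z}<\varphi(z).$$
So there is no Ekeland point, and [7, Theorem 3.1] fails. Its proof infers from an estimate on $w$ that a sequence is $d$-Cauchy, which ($w3$) does not justify.

A $w$-distance may be positive on the diagonal, and then (3.4) can fail for a trivial reason: take $w\equiv1$ and $\varphi=0$. We therefore use the weight $p$ that equals $w(x,y)$ for $y\in K(x)\setminus\{x\}$ and vanishes on the diagonal.

**Corollary 3.11.** *Let $G$ be a reflexive graph satisfying (OSC1), and let $p$ be obtained in this way from a generalized $w$-distance. Then each of (B), (C) and (D) holds if and only if every walk of finite length converges.*

*Proof.* Applying (OSC1) to eventually constant walks shows that $G$ is transitive, as observed in [13]. So ($w1$) gives (P1). If a walk of finite length $\ell$ converges to $z\ne x_0$, then $z\in K(x_0)$, and $w(x_0,x_n)\le\ell$ for large $n$. So ($w2$) gives (P4).

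We claim that a walk $(x_n)$ of finite length with a cluster point $a$ converges to $a$. Otherwise there are $\gamma>0$ and indices $n_1<m_1<n_2<m_2<\cdots$ with
$$d(x_{n_k},a)\ge\gamma>d(x_{m_k},a).$$
By (3.1), $w(x_{n_k},a)=p(x_{n_k},a)\to0$. Since $x_{m_k}$ differs from $x_{n_k}$ and from $x_{n_{k+1}}$, we also have
$$w(x_{n_k},x_{n_{k+1}})\le p(x_{n_k},x_{m_k})+p(x_{m_k},x_{n_{k+1}})\to0 .$$
By ($w3$), $x_{n_{k+1}}\to a$, a contradiction.

The claim gives (P5), and it gives (P2) when applied to $x,y,x,y,\dots$ It also shows that (P3) is equivalent to the convergence of all walks of finite length. Now apply Theorems 3.5 and 3.6. □

Acyclicity and (OSC2) are not used. For a $w$-distance in the original sense of [15], and in particular for $w=d$, walks of finite length are Cauchy. In that case $G$-completeness suffices.

### 3.4. Graphs without transitivity

By Theorem 3.5, localization along a single edge forces (P1). We can drop (P1) by localizing along walks instead.

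Let $\hat p(x,y)$ be the infimum of the lengths of finite walks from $x$ to $y$. Let $\rho(x,y)$ be the infimum of the lengths of walks that start at $x$ and converge to $y$. With $\inf\emptyset=\infty$, we have $\rho\le\hat p\le p$.

**Theorem 3.12.** *Suppose that every walk $(x_n)$ of finite length converges, and that its limit $v$ satisfies*
$$\liminf_n\hat p(x_n,y)\le p(v,y)\qquad\text{for all }y\in K(v)\setminus\{v\}.\tag{3.6}$$
*Let $\varphi$ be lsc and bounded below on $V$, let $\varphi(\tilde x)<\infty$, and let $\varepsilon,\delta>0$. Then there is a well-posed $\varepsilon$-Ekeland point $z$ for $p$ with $\varphi(z)+\varepsilon\rho(\tilde x,z)<\varphi(\tilde x)+\delta$.*

*Proof.* We claim that every sequence $(z_k)$ of finite $\rho$-length $L$ converges to a point $v$ with $\rho(z_0,v)\le L$. Constant sequences are trivial. Otherwise, delete consecutive repetitions to obtain a finite or infinite sequence with $z_k\ne z_{k+1}$.

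Fix $\gamma>0$. Choose a walk $\omega_k$ from $z_k$ converging to $z_{k+1}$, of length less than $\rho(z_k,z_{k+1})+\gamma2^{-k}$. We may assume that its second term $y_k$ differs from $z_k$. If $\omega_{k+1}$ exists, then (3.6) provides a term $v_k$ of $\omega_k$, beyond the second, such that
$$d(v_k,z_{k+1})<2^{-k},\qquad\hat p(v_k,y_{k+1})<p(z_{k+1},y_{k+1})+\gamma2^{-k}.$$

Start along $\omega_0$. On reaching $v_k$, move to $y_{k+1}$ by a finite walk whose length is below the last bound, and continue along $\omega_{k+1}$. If there is a last walk $\omega_k$, follow it indefinitely. The resulting walk has length at most $L+4\gamma$, so it converges.

In the finite case its limit $v$ is the last $z_k$. In the infinite case it contains $(v_k)$ as a subsequence, so $(z_k)$ has the same limit $v$. Thus $\rho(z_0,v)\le L+4\gamma$ for every $\gamma>0$, and the claim follows.

The claim gives (P4) for $\rho$, and it gives (P1) when applied to eventually constant sequences. Proposition 3.2(b) gives the other three properties. Apply Theorem 3.6 to $\rho$. Since $\rho\le p$, a well-posed Ekeland point for $\rho$ is also one for $p$. □

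Condition (3.6) is modelled on property $(*)$ of [12]. It holds under (P4), and also when each $p(\cdot,y)$ is upper semicontinuous. Compared with [12, Theorem 3.9], Theorem 3.12 requires a metric space and convergence rather than clustering. In return it allows missing edges and zero weights, and it yields localization and well-posedness.

## 4. Quasi-equilibrium problems

Let $\Phi:V\times V\to\mathbb R$ vanish on the diagonal. The problem $QEP(\Phi,K)$ asks for a point $z$ with $\Phi(z,y)\ge0$ for all $y\in K(z)$. We call $z$ a *well-posed solution* if every sequence $(y_n)$ in $K(z)$ with $\limsup_n\Phi(z,y_n)\le0$ converges to $z$. Such a point satisfies $\Phi(z,y)>0$ for all $y\in K(z)\setminus\{z\}$.

### 4.1. A variational principle for QEPs

Following [2, 6], we bound $\Phi$ below by the increments of a function.

**Theorem 4.1.** *Let $p$ satisfy (P1)–(P5), and let $\varphi:V\to\mathbb R$ be $G$-lsc and bounded below on $K(\tilde x)$. Suppose that $\Phi(x,y)\ge\varphi(y)-\varphi(x)$ for $x\in K(\tilde x)$ and $y\in K(x)$. Then, for all $\varepsilon,\delta>0$, the problem $QEP(\Phi+\varepsilon p,K)$ has a well-posed solution $z\in K(\tilde x)$ satisfying (3.5).*

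*Proof.* Take $z$ from Theorem 3.6. For $y\in K(z)$ we have
$$\varphi(y)+\varepsilon p(z,y)-\varphi(z)\le\Phi(z,y)+\varepsilon p(z,y),$$
so well-posedness passes from $\varphi$ to $\Phi$. □

### 4.2. An existence theorem for QEPs

Because the weight need not control the metric, we can build it from $\Phi$ itself. This solves the unperturbed problem without a lower bound on $\Phi$.

**Theorem 4.2.** *Let $G$ be reflexive and transitive, with every $K(x)$ closed. Assume that:*

(a) *$\Phi(x,z)\le\Phi(x,y)+\Phi(y,z)$ whenever $y\in K(x)$ and $z\in K(y)$;*

(b) *$\Phi(x,\cdot)$ is lsc on $K(x)$ for every $x$;*

(c) *$\max\{\Phi(x,y),\Phi(y,x)\}>0$ whenever $x\ne y$, $y\in K(x)$ and $x\in K(y)$;*

(d) *every walk with $\sum_n\Phi(x_n,x_{n+1})^+<\infty$ has a cluster point.*

*Then, for every $\tilde x\in V$ and $\delta>0$, $QEP(\Phi,K)$ has a well-posed solution $z\in K(\tilde x)$ with $\Phi(\tilde x,z)<\delta$.*

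*Proof.* Put $p(x,y)=\Phi(x,y)^+$ for $y\in K(x)$. This weight is lsc in its second argument, and (a), (c) and (d) give (P1)–(P3). Apply Theorem 3.6 with $\varphi=0$ and $\varepsilon=1$. □

## 5. Generalized Nash equilibrium problems

We use the dictated games of [7]. Player $i\in\{1,\dots,k\}$ has a decision set $X^i$ and a real-valued cost $c^i$ on $\mathbf X=\prod_iX^i$. The space $\mathbf X$ carries a metric and a reflexive graph $\mathbf G$ with feasibility map $\mathbf K$. The decisions available to player $i$ at $\mathbf x$ form the set
$$K^i(\mathbf x)=\{y\in X^i\mid (y|\mathbf x^{-i})\in\mathbf K(\mathbf x)\},$$
where $(y|\mathbf x^{-i})$ is $\mathbf x$ with its $i$th entry replaced by $y$.

A function $P:\mathbf X\to\mathbb R$ is a *potential* [20] if
$$c^i(y|\mathbf x^{-i})-c^i(\mathbf x)=P(y|\mathbf x^{-i})-P(\mathbf x)$$
for all $i$, $\mathbf x$ and $y$. The separable costs $\theta^i(x^i)+\eta^i(\mathbf x^{-i})$ of [7] have the potential $\sum_i\theta^i(x^i)$.

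**Corollary 5.1.** *Suppose that $\mathbf G$ is a partial order, $\mathbf K$ has closed values, and every walk has a cluster point. Let $P$ be a potential that is $\mathbf G$-lsc and bounded below on some $\mathbf K(\mathbf q)$. For each $\delta>0$ there is $\mathbf z\in\mathbf K(\mathbf q)$ with $P(\mathbf z)<\inf_{\mathbf K(\mathbf q)}P+\delta$ such that, for every $i$ and every sequence $(y_n)$ in $K^i(\mathbf z)$,*
$$\limsup_nc^i(y_n|\mathbf z^{-i})\le c^i(\mathbf z)\quad\Longrightarrow\quad(y_n|\mathbf z^{-i})\to\mathbf z .$$
*In particular, $\mathbf z$ is a generalized Nash equilibrium at which every player has a unique best reply.*

*Proof.* Apply Theorem 3.6 to $P$, with the weight that vanishes on every edge. □

**Example 5.2.** Let each $X^i$ be the nonnegative part of the closed unit ball of $\ell^2$, with the norm metric. Put $\mathbf K(\mathbf x)=\{\mathbf y\in\mathbf X\mid\mathbf y\ge\mathbf x\}$, so that decisions can only be increased. Since $\|y-x\|^2\le\|y\|^2-\|x\|^2$ for $0\le x\le y$, every walk converges. Corollary 5.1 therefore applies to every norm-lsc potential that is bounded below.

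For $c^i(\mathbf x)=\sum_{j\ge1}2^{-j}x^i_j$, the potential $P=\sum_ic^i$ has the unique minimizer $\mathbf 0$. This equilibrium is not well-posed, as the unit vectors $e_n$ show. The equilibria $(e_n,\dots,e_n)$ are well-posed and have potential $k2^{-n}$. So the tolerance $\delta$ is needed here.

## Concluding remarks

Properties (P1)–(P4) describe exactly the weighted graphs on which the localized EVP holds. For lsc weights, and for generalized $w$-distances under (OSC1), this principle is equivalent to its well-posed form (D). For arbitrary weights the two differ, by Example 3.9, and we have shown only that (P5) is sufficient to close the gap. Our arguments use the ambient metric throughout and do not cover the weaker convergence classes of [7].
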